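# Networked pointing without an estimator: When periodic heading-only feedback suffices in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary agents in the plane must point at a stationary target whose bearing only two of them can measure. We ask whether the others can do so by watching their neighbours' headings, with no estimator, no memory and no other message. The layout is known at the design stage, the agents share a clock, and the unknown target lies in a given compact set that avoids finitely many lines through pairs of agents. We give a necessary and sufficient condition for one smooth periodic law to achieve almost global, locally exponential pointing consensus for all targets in a neighbourhood of this set. The condition covers every layout and every directed graph. If the links between non-sensing agents are undirected, it says that each of them watches two agents and that each of their connected components watches both sensing agents. On some such graphs no time-invariant law suffices. The law is obtained by an approximation argument and is not given in closed form.

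**Keywords:** Networked control, target pointing, periodic feedback, Lie brackets.

## 1. INTRODUCTION

Arrays of cameras, antennas and optical terminals often have to aim at a point that only a few of their members can see. Zhang et al. (2014) solved this problem for collinear agents whose two end members already point at the target. Trinh et al. (2018) allowed general layouts, but supplied the agents with desired angles that depend on the target. Trinh et al. (2020) combined network localization, target decision and heading control. Li et al. (2025) identified the removal of collinearity as an open issue and addressed it in two steps: each agent stores and transmits an estimate of the target position, and turns towards that estimate.

It is natural to ask whether this estimator is needed, since two correct headings already determine the target. The difficulty is that an agent cannot tell whether its neighbours are correct. It must rest whenever it agrees with them on any possible target. Equilibria forced in this way are a known obstacle in decentralized formation control (Belabbas, 2011).

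Time variation can help. It removes certain fixed modes of linear decentralized systems (Anderson and Moore, 1981). Lie brackets of locally computable vector fields have been used to pass information along directed paths (Michalowsky et al., 2017) and to control formations (Suttner and Sun, 2018). We use this idea in a setting where all available fields vanish on a common set, and where one law must work for a continuum of targets. The contributions are as follows.

- For a known planar layout and a compact set of targets avoiding specified lines, we characterize when a smooth periodic heading-only law gives almost global, locally exponential consensus (Theorem 1). The conditions needed for local exponential stability turn out to be sufficient.
- We express these conditions in terms of the graph. This is done for every layout when the non-sensing links are undirected, and for generic layouts and targets otherwise (Theorem 2).
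- We show that, in general, neither the clock nor the exclusion of lines can be dropped (Theorem 3 and Section 4).

## 2. PROBLEM FORMULATION

Agents $1,\dots,n$ occupy distinct fixed points $p_i\in\mathbb R^2$. Agent $i$ has heading angle $\varphi_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$. For an angle, $|\cdot|$ denotes the distance to $0$. For a target $q\notin\{p_1,\dots,p_n\}$, let $\theta_i(q)$ be the angle of $q-p_i$. Then
$$d\theta_i(q)\,v=\det(q-p_i,v)/\|q-p_i\|^2 .$$
A set used as a subscript selects the corresponding coordinates.

As in Li et al. (2025), agents 1 and 2 are *sensing agents* (SAs), and the others are *non-sensing agents* (NSAs). Each SA turns towards its measured bearing:
$$\dot\varphi_i=\sin(\theta_i(q)-\varphi_i),\qquad i=1,2. \tag{1}$$
NSA $j$ *watches* a set $N_j$ of other agents, and $\bar N_j=N_j\cup\{j\}$ is its *view*. The graph has an arc $i\to j$ when $i\in N_j$. A *heading-only law* has the form
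$$\dot\varphi_j=f_j(t,\varphi_{\bar N_j}),\qquad j=3,\dots,n, \tag{2}$$
where the $f_j$ are smooth and have a common period in $t$. A law *serves* $q$ if $\theta(q)$ is a locally exponentially stable equilibrium of (1)–(2) that attracts Lebesgue-almost every initial state.

Call $q$ *regular* if it is not collinear with the two SAs, nor with two agents of any one view.

**Assumption 1.** The target lies in a known nonempty compact set $K$ of regular points.

The set $K$ need not be small or connected. It can fill any bounded region up to an arbitrarily small area.

**Problem 1.** Given the layout, the graph and $K$, find one heading-only law that serves every target in a neighbourhood of $K$.

## 3. MAIN RESULTS

### 3.1 Necessary Conditions

A *component* is a strongly connected component $S$ of the subgraph formed by the NSAs. Put $\partial S=\bigcup_{j\in S}N_j\setminus S$.

A *hidden error* of $S$ at $q$ is a vector $u\in\mathbb R^{S\cup\partial S}$ that vanishes on $\partial S$ and has the following property: for each $j\in S$ there is $v_j\in\mathbb R^2$ with
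$$u_i=d\theta_i(q)\,v_j\qquad\text{for all } i\in\bar N_j. \tag{3}$$
Each agent of $S$ mistakes such an error for a displacement of the target. Consider two conditions:

- **(C1)** Every NSA watches at least two agents.
- **(C2)** No component has a nonzero hidden error at $q$.

**Lemma 1.** *If a heading-only law serves all targets near $q$, then (C2) holds at $q$. If $q$ is regular, then (C1) also holds.*

*Proof.* We have $f_j(t,\theta_{\bar N_j}(q'))=0$ for all $q'$ near $q$. Hence row $j$ of the Jacobian $A(t)$ at $\theta(q)$ satisfies
$$\sum_{i\in\bar N_j}A_{ji}(t)\,d\theta_i(q)=0. \tag{4}$$
The linearized system is exponentially stable (Khalil, 2002, Theorem 4.15). It is block triangular with respect to the components, so each diagonal block is exponentially stable too. By (4), a hidden error gives a constant solution of the block of $S$, and must therefore be zero.

If $q$ is regular and $|N_j|\le1$, the covectors in (4) are independent. Row $j$ then vanishes, which contradicts exponential stability. ∎

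### 3.2 Motions Available to a Component

In Sections 3.2 and 3.3 we assume (C1), and (C2) on $K$. The set $\Omega$ of regular targets satisfying (C2) is open. Enlarge $K$ to a finite union of closed discs in $\Omega$ that contains the original set in its interior.

Two distinct lines meet at most once. Hence $\theta_{N_j}$ and $\theta_{\bar N_j}$ are injective immersions of $\Omega$, and they are embeddings near $K$. Define
$$C_j=\theta_{\bar N_j}(K),\qquad I_j=\{f\in C^\infty(\mathbb T^{\bar N_j}) : f=0\text{ on }C_j\}.$$
At a point of $C_j$, the differentials of functions in $I_j$ are exactly the covectors that annihilate the tangent plane of $C_j$. By regularity, any three agents of the view support such a covector with three nonzero entries. It follows that

**(F1)** at each point of $C_j$, these differentials are spanned by those whose entries are all nonzero.

Fix a component $S$, and put
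$$m=|S|,\qquad M=\mathbb T^S\times\Omega,\qquad M_K=\mathbb T^S\times K.$$
We regard functions of $\varphi_{S\cup\partial S}$ as functions on $M$ by substituting $\varphi_{\partial S}=\theta_{\partial S}(q)$.

For $q\in\Omega$, the covectors $d\theta_i(q)$ with $i\in\partial S$ have no common nonzero kernel vector $v$. Otherwise $v_j\equiv v$ would give a nonzero hidden error. Thus $\partial S$ contains two agents not collinear with $q$, and $\theta_{\partial S}$ is also an injective immersion of $\Omega$. Near any compact set, a smooth function on $M$ is therefore the pullback of a smooth function on $\mathbb T^{S\cup\partial S}$. Consequently,

**(F2)** trigonometric polynomials in $\varphi_{S\cup\partial S}$ are dense in $C^\infty(M)$. Each is a sum of products $\prod_{j\in S}a_j$, where $a_j$ depends only on the view of $j$.

Write $\partial_j=\partial/\partial\varphi_j$ and $V=\operatorname{span}\{\partial_j:j\in S\}$. A *field* will mean a smooth $V$-valued vector field on $M$, so $q$ is constant along its flow. The fields $f\partial_j$ with $j\in S$ and $f\in I_j$ are called *admissible*. Let $\mathfrak g$ be the Lie algebra they generate, and let $\bar{\mathfrak g}$ be its closure under $C^\infty$ convergence on compact sets.

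Let $Z\subset M_K$ be the compact set on which the view of every $j\in S$ lies in $C_j$. All fields of $\mathfrak g$ vanish on $Z$. The set $Z$ contains the *consensus points* $(\theta_S(q),q)$, $q\in K$. We call its other points, if there are any, *ghosts*.

For the rest of this subsection let $m\ge2$. We first show that away from $Z$ the agents can approximate any motion.

**Lemma 2.** *A field that vanishes near $Z$ agrees near $M_K$ with an element of $\bar{\mathfrak g}$.*

*Proof.* For $i\ne j$ put $s=\sin\varphi_i$ and $c=\cos\varphi_i$. Direct expansion gives, for any functions $F$ and $G$,
$$[cF\partial_i,\,sG\partial_j]-[sF\partial_i,\,cG\partial_j]=FG\,\partial_j. \tag{5}$$
Identities of this kind are used by Kaliman and Kutzschebauch (2008). If $i\to j$ and $G\in I_j$, then $sG,cG\in I_j$. Induction along a walk $i_0\to\dots\to i_k$ in $S$ therefore yields
$$f_0f_1\cdots f_k\,\partial_{i_k}\in\mathfrak g\qquad\text{whenever } f_l\in I_{i_l}. \tag{6}$$

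Let $J$ be the ideal of functions $F$ such that $FY\in\bar{\mathfrak g}$ for every field $Y$. It is stable under differentiation by any $X\in\mathfrak g$, because $(XF)Y=[X,FY]-F[X,Y]$. Fix $x\in M_K\setminus Z$. We show that some element of $J$ is nonzero at $x$.

First, the values of $\mathfrak g$ at $x$ span $V$. If the view of $j$ lies outside $C_j$, an admissible field has the value $\partial_j$ at $x$, and there is at least one such $j$. Suppose next that $X\in\mathfrak g$, $X(x)=\partial_i$, $i\to j$, and the view of $j$ lies in $C_j$. Then $[X,f\partial_j](x)=\partial_if(x)\,\partial_j$, and (F1) provides $f\in I_j$ with $\partial_if(x)\ne0$. Strong connectivity proves the claim.

Second, $J$ contains a function whose Taylor series in $\varphi_S$ at $x$ is nonzero. For each $i\in S$ choose $g_i\in I_i$ with $g_i(x)\neq0$ or $\partial_ig_i(x)\ne0$. For each $j\in S$ take a walk that visits all of $S$ and ends at $j$, and let $D_j$ be the product of the $g_i$ along it. By (6) and (F2), $aD_j\partial_j\in\bar{\mathfrak g}$ for every smooth $a$. Hence $D=\prod_jD_j$ lies in $J$. Its Taylor series is a product of nonzero series.

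Near $x$, each $\partial_j$ is a combination of fields of $\mathfrak g$ with smooth coefficients. So $D$, or some iterated derivative of $D$ along such fields, is nonzero at $x$. This function belongs to $J$.

Now let $R$ vanish near $Z$. A finite sum of squares gives $F\in J$ that is positive on the compact set $\operatorname{supp}R\cap M_K$. Take a cutoff $\psi$ that equals 1 near this set and is supported in $\{F>0\}$. Then $\psi R=F\cdot(\psi R/F)$ lies in $\bar{\mathfrak g}$ and equals $R$ near $M_K$. ∎

We turn to the behaviour on $Z$. For $x\in Z$, let $E_x\subset T_x^*M$ be spanned by the $df(x)$ with $f\in I_j$, $j\in S$. The derivative at $x$ of a field of $\mathfrak g$ is an endomorphism of $T_xM$ that belongs to $V\otimes E_x$. Moreover,
$$D[X,Y]=DY\,DX-DX\,DY\quad\text{at }x, \tag{7}$$
so brackets have trace zero there. The next lemma shows that this is the only further restriction. Call an iterated bracket of admissible fields *complete* if it contains a field of every agent of $S$.

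**Lemma 3.** *Let $x\in Z$. The pairing of $V$ with $E_x$ has rank $r\ge2$. Every trace-free element of $V\otimes E_x$ is the derivative at $x$ of a linear combination of complete brackets.*

*Proof.* At a consensus point, the vectors of $V$ annihilated by $E_x$ are the hidden errors. Thus $r=m\ge2$ there.

Suppose $r\le1$ at some $x\in Z$. By (F1), each $j\in S$ contributes a covector whose restriction to $V$ has support $\bar N_j\cap S$. These restrictions are proportional, so every view contains $S$. Each view agrees on a point of $K$, and by regularity this point is the unique intersection of the heading lines of two fixed agents of $S$. All views therefore agree on the same point. Since $\theta_{\partial S}$ is injective, $x$ is a consensus point, a contradiction.

Let $\mathfrak a$ be the Lie algebra of derivatives at $x$ of the fields in $\mathfrak g$. If $f\in I_j$ and $\partial_jf(x)=1$, then $P=\partial_j\otimes df\in\mathfrak a$ is an idempotent of rank one. For $A\in\mathfrak a$,
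$$[P,A]+[P,[P,A]]=2PA-2PAP,\qquad PAP\in\mathbb RP.$$
Hence $PA\in\mathfrak a$. Now $P(\partial_i\otimes\xi)=(\partial_if)\,\partial_j\otimes\xi$. By (F1), whenever $i\to j$ and $\partial_i\otimes\xi\in\mathfrak a$, we obtain $\partial_j\otimes\xi\in\mathfrak a$. Strong connectivity gives $\mathfrak a=V\otimes E_x$.

Let $\mathfrak s$ be the trace-free part of $\mathfrak a$. Given $P$ as above, choose bases $(v_a)$ of $V$ and $(\xi_b)$ of $E_x$ with $P=v_1\otimes\xi_1$ and $\xi_b(v_a)=\delta_{ab}$, where the two index sets intersect in $\{1,\dots,r\}$. Put $U_{ab}=v_a\otimes\xi_b$. Then $\mathfrak s$ is spanned by
$$U_{a1},\qquad U_{1b},\qquad [U_{a1},U_{1b}]=U_{ab}-\delta_{ab}U_{11}\qquad(a,b\ne1).$$
Since $[P,U_{1b}]=U_{1b}$ and $[P,U_{a1}]=-U_{a1}$, the ideal generated by $P$ contains $\mathfrak s$. The elements $U_{a1}$ and $U_{1b}$ are also eigenvectors of $[U_{11}-U_{22},\cdot\,]$ with nonzero eigenvalues. Hence $[\mathfrak s,\mathfrak s]=\mathfrak s$.

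Choose one $P$ for each agent of $S$, and let $\mathfrak a_1,\dots,\mathfrak a_m$ be the ideals they generate. Then
$$\mathfrak s=[\mathfrak s,[\mathfrak s,\dots,\mathfrak s]]\subset[\mathfrak a_1,[\mathfrak a_2,\dots,\mathfrak a_m]].$$
By (7), the right side lies in the span of the derivatives of complete brackets. ∎

Fix an agent $o\in S$. The set $\Omega$ misses a line through $p_o$, so $\theta_o$ has a real-valued lift on it. We can therefore choose a smooth $\gamma:\mathbb T^{N_o}\to\mathbb R$ with $\gamma(\theta_{N_o}(q))=\theta_o(q)$ on $K$. Then
$$f_*=\sin(\varphi_o-\gamma)\in I_o,\qquad \varphi_o=\gamma\ \text{ and }\ \partial_of_*=1\ \text{ on }Z. \tag{8}$$
This construction also applies when $m=1$.

**Lemma 4.** *Suppose that a field $X$ satisfies*
$$X(x)=0,\qquad DX(x)\in V\otimes E_x,\qquad \operatorname{tr}DX(x)=-m\qquad(x\in Z). \tag{9}$$
*Then its time-one map on $\mathbb T^S$ is a $C^1$ limit, uniformly in $q\in K$, of finite compositions of flows of admissible fields.*

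*Proof.* We first approximate $X$ by elements of $\mathfrak g$. By (8), $X'=X+mf_*\partial_o$ has trace-free derivative on $Z$, and it suffices to approximate $X'$.

Fix $\varepsilon>0$. Lemma 3 and a partition of unity give finitely many complete brackets $W_k$ and smooth functions $a_k$ such that
$$\Big\|DX'-\sum_ka_k\,DW_k\Big\|<\varepsilon\quad\text{on }Z.$$
By (F2), we may take each $a_k$ to be a product of functions of single views. Multiply each factor into an entry of $W_k$ that belongs to the corresponding agent. The entries remain admissible, and by (7) the new bracket has derivative $a_kDW_k$ on $Z$. Summing gives $Y\in\mathfrak g$ such that $R=X'-Y$ satisfies $R=0$ and $\|DR\|<\varepsilon$ on $Z$.

Take a cutoff $\chi$ that equals 1 near $Z$, is supported within distance $\delta$ of $Z$, and has $\|d\chi\|\le C/\delta$. Here $C$ depends only on $m$. For small $\delta$ we have $\|DR\|\le2\varepsilon$ and $\|R\|\le2\varepsilon\delta$ on the support. Thus $\chi R$ has $C^1$ norm $O(\varepsilon)$, and Lemma 2 applies to $(1-\chi)R$. It follows that $X$ is a $C^1$ limit on $M_K$ of elements of $\mathfrak g$. Their time-one maps converge in $C^1$ to that of $X$.

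It remains to treat flows of elements of $\mathfrak g$. Write $\phi^Y_t$ for the flow of $Y$. For $t\ge0$, the standard product formulas (Abraham et al., 1988, Chapter 4) read
$$\phi^{Y+W}_t=\lim_{k\to\infty}\big(\phi^Y_{t/k}\phi^W_{t/k}\big)^k,\qquad \phi^{[Y,W]}_t=\lim_{k\to\infty}\big(\phi^W_{-h}\phi^Y_{-h}\phi^W_{h}\phi^Y_{h}\big)^k,$$
where $h=\sqrt{t/k}$. The convergence is uniform on compact sets. Applying the formulas to the tangent lifts of the fields gives convergence in $C^1$. Negative times are covered by changing signs, and induction over sums and brackets finishes the proof. ∎

### 3.3 Pointing Controller and Stability Analysis

We now design a centralized field that satisfies (9) and whose almost global convergence survives small $C^1$ errors. By (9), this field must contract volume at the ghosts. We place all ghosts on one repelling hypersurface and obtain the required contraction along that hypersurface.

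Let $m\ge2$, and put $w=(\varphi_j-\theta_j(q))_{j\in S\setminus\{o\}}\in\mathbb T^{m-1}$.

There is $\eta>0$ such that $\|w\|>2\eta$ at every ghost. Otherwise, take ghosts $(\varphi^k,q^k)$ with $w\to0$ and $q^k\to q$. By (8), the nonzero differences $\varphi^k-\theta_S(q^k)$ tend to zero. Every $f\in I_j$ vanishes at both $(\varphi^k,q^k)$ and $(\theta_S(q^k),q^k)$. A limit of the normalized differences is then a nonzero hidden error at $q$, contrary to (C2). In particular, the ghosts form a compact set.

Choose a smooth real function $\sigma(w)$ that equals 0 for $\|w\|\le\eta$ and 1 for $\|w\|\ge2\eta$. Set
$$y=\varphi_o-\gamma-\pi\sigma(w)\in\mathbb T .$$
For each $q\in K$, the pair $(y,w)$ is a coordinate system on $\mathbb T^S$. The consensus point is the origin, and all ghosts lie on $H=\{y=\pi\}$. Partial derivatives below refer to these coordinates.

By compactness, there are finitely many $\zeta_l\in\bigcup_{j\in S}I_j$ whose common zero set in $M_K$ is $Z$ and whose differentials span $E_x$ at every $x\in Z$. Put $\rho=\frac12\sum_l\zeta_l^2$. At a ghost,
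$$\Delta_w\rho=\sum_l\|\nabla_w\zeta_l\|^2>0,$$
because $r\ge2$ by Lemma 3. Choose two more smooth functions:

- $\kappa\ge0$ is supported in $\{|y|>\pi/2\}$ and equals $(m+1)/\Delta_w\rho$ near the ghosts.
- $b(y)$ equals 1 for $|y|\le\pi/2$ and vanishes near $\pi$.

The reference field $X$ is
$$\dot y=-(1+\Lambda\rho)\sin y,\qquad \dot w=-b(y)\sin w-\kappa\nabla_w\rho, \tag{10}$$
where $\sin w$ is taken entrywise and $\Lambda\ge0$ is fixed below.

This field satisfies (9). It clearly vanishes on $Z$. At a ghost, $dy=df_*$ and $d(\nabla_w\rho)=\sum_l\nabla_w\zeta_l\,d\zeta_l$, so $DX\in V\otimes E_x$. The trace there is $1-(m+1)=-m$. At a consensus point, $E_x$ annihilates the tangent plane of the consensus surface and has dimension at least $m$. It is therefore the whole annihilator, which contains $dy$ and the $dw_j$. The trace there is again $-m$.

On $H$, the matrix $B=D_w\dot w$ does not depend on $\Lambda$. At a ghost it equals $-\kappa\sum_l\nabla_w\zeta_l\nabla_w\zeta_l^{\,T}$, which is negative semidefinite. Elsewhere on $H\cap M_K$ we have $\rho>0$. By compactness, we can fix $\Lambda$ so that
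$$\lambda_{\max}\big(\tfrac12(B+B^T)\big)\le\tfrac12+\Lambda\rho\quad\text{on }H\cap M_K. \tag{11}$$

If $m=1$, take instead $y=\varphi_o-\gamma$ and the admissible field $X=-f_*\partial_o$. This is (10) with $\Lambda=0$ and no $w$. In both cases, let $\Phi^q$ be the time-one map of $X$.

**Lemma 5.** *There are $\tau,\varepsilon>0$ with the following property. Let $q\in K$, and let $F_0,F_1,\dots$ be diffeomorphisms of $\mathbb T^S$ within $C^1$ distance $\varepsilon$ of $\Phi^q$. Then almost every orbit $x_{k+1}=F_k(x_k)$ eventually stays in the box $Q=\{|y|\le\tau,\ |w_j|\le\tau\text{ for all }j\}$. On this box, $\|DF_k\|\le\frac12$ in the coordinates $(y,w)$.*

*Proof.* We record three properties of $D\Phi^q$, all uniform in $q\in K$.

(i) At the origin, $D\Phi^q=e^{-1}I$, which has norm less than $\frac12$.

(ii) At a point $(0,w^*)$ with $w^*\in\{0,\pi\}^{m-1}\setminus\{0\}$, the matrix $D\Phi^q$ is diagonal. Its entries are $e$ on the coordinates with $w_j^*=\pi$, and at most $e^{-1}$ on the others. Split a tangent vector accordingly as $(v_+,v_-)$. The cone $\|v_-\|\le\|v_+\|$ is mapped strictly into itself, and $\|v_+\|$ more than doubles.

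(iii) The hypersurface $H$ is invariant. On it, (10) and (11) give
$$D\Phi^q=\begin{pmatrix}\alpha&0\\ *&G\end{pmatrix},\qquad \alpha\ge e,\qquad\|G\|\le e^{-1/2}\alpha .$$
For large $L$, the convex cone $\|\delta w\|\le L\,\delta y$ is therefore mapped strictly into itself, and $\delta y$ more than doubles.

For small $\tau$ and $\varepsilon$, these properties hold for $DF_k$ on $Q$, on the $\tau$-boxes around the points in (ii), and on the strip $|y-\pi|\le\tau$, respectively. We may also assume that $F_k$ maps the strip into $|y-\pi|<\pi/2$.

Along (10), $|y|$ decreases at a rate of at least $\sin|y|$. Reduce $\varepsilon$ according to $\tau$. Then every orbit of $(F_k)$ either stays in the strip forever or eventually satisfies $|y|\le\tau$ at all steps. In the region $|y|\le\tau$, equation (10) gives $\dot w_j=-\sin w_j$, so the same alternative applies to each $w_j$. Every orbit thus ends in $Q$, in a box from (ii), or in the strip.

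Suppose that two orbits stay in the strip from step $k$ onwards, and that at step $k$ they differ only in $y$. Lift them to the convex set $[\pi-\tau,\pi+\tau]\times\mathbb R^{m-1}$. By (iii) and the mean value formula, their difference, suitably ordered, stays in the cone, and its $y$-coordinate at least doubles at every step. This is impossible. The closed set of points trapped from step $k$ onwards therefore meets each line $w=\text{const}$ at most once. It is null by Fubini's theorem.

In a box from (ii), the same argument applies to two points that differ only in the expanding coordinates. Here the average of $DF_k$ along a segment is close to the matrix in (ii), so it has the same cone property. Pulling these countably many null sets back to step 0 proves the lemma. ∎

**Theorem 1.** *Under Assumption 1, Problem 1 is solvable if and only if (C1) holds and (C2) holds at every $q\in K$.*

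*Proof.* Necessity is Lemma 1. For sufficiency, treat each component $S$ separately. Lemma 4 gives admissible fields $g_l\partial_{j_l}$ and times $t_l$, $l=1,\dots,\ell$, whose flows compose to a map $F^q$ within $C^1$ distance $\varepsilon/2$ of $\Phi^q$ for all $q\in K$. When $m=1$, one flow suffices.

Choose smooth functions $\beta_l$ with consecutive disjoint supports in $(0,1)$ and integrals $t_l$, and extend them with period 1. The controller is
$$\dot\varphi_j=\sum_{l:\,j_l=j}\beta_l(t)\,g_l(\varphi_{\bar N_j}),\qquad j\in S. \tag{12}$$
This is a heading-only law, and it does not depend on $q$. If $\varphi_{\partial S}$ is held at $\theta_{\partial S}(q)$, its period map is $F^q$.

Fix $q\in K$. Since $g_l\in I_{j_l}$, the state $\theta(q)$ is an equilibrium. Its monodromy matrix is block triangular. The diagonal blocks are $e^{-1}$ for the SAs and the derivatives of the maps $F^q$ for the components. By Lemma 5, all have spectral radius at most $\frac12$. This gives local exponential stability.

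For attraction, order the components so that each watches only itself, the SAs and earlier components. The SAs converge from almost every initial state. Fix an initial state of all agents preceding $S$ from which they converge. Then $\varphi_{\partial S}(t)\to\theta_{\partial S}(q)$, so the transition maps $F_k$ of $S$ over $[k,k+1]$ tend to $F^q$ in $C^1$.

Lemma 5 applies from some step onwards, and the earlier transition maps are diffeomorphisms. Thus almost every initial state of $S$ gives an orbit that ends in $Q$. There,
$$\|x_{k+1}\|\le\tfrac12\|x_k\|+\|F_k(0)\|,\qquad F_k(0)\to F^q(0)=0 .$$
Hence $x_k\to0$. Continuous dependence extends the convergence to non-integer times. Fubini's theorem and induction over the components complete the proof. ∎

### 3.4 Graph Conditions

For directed graphs we use the following count. It is a pinned form of the count in scene analysis (Whiteley, 1989).

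- **(T)** For each component $S$ there are $|S|$ triples of agents, each contained in the view of a member of $S$, such that any $k\ge1$ of the triples cover at least $k+2$ agents, at least $k$ of whom are in $S$.

**Theorem 2.** *(a) Suppose that the links between NSAs are undirected. For every layout and every $K$ satisfying Assumption 1, Problem 1 is solvable if and only if (C1) holds and $\partial S=\{1,2\}$ for every component $S$.*

*(b) Let the graph be arbitrary. If (C1) or (T) fails, Problem 1 is unsolvable for every layout and every $K$ satisfying Assumption 1. If both hold, then for every layout outside a proper algebraic set there is a nonzero polynomial in $q$ such that Problem 1 is solvable for every such $K$ that avoids its zeros.*

*Proof.* By Theorem 1, it suffices to assume (C1) and to examine (C2) at a regular $q$.

(a) Adjacent NSAs $i$ and $j$ both belong to both views, so (3) forces $v_i=v_j$. The hidden errors are therefore the vectors $u_i=d\theta_i(q)v$ with $d\theta_k(q)v=0$ for all $k\in\partial S$. Since $\partial S\subset\{1,2\}$, a nonzero hidden error exists exactly when $\partial S\ne\{1,2\}$.

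(b) Put $r_i=q-p_i$, and rescale $u_i$ by $\|r_i\|^2$. Then (3) is equivalent to the equations
$$\det(r_b,r_c)\,u_a+\det(r_c,r_a)\,u_b+\det(r_a,r_b)\,u_c=0 \tag{13}$$
for all triples $\{a,b,c\}$ in the views of $S$.

If (C2) holds, some $|S|$ of these equations are independent on the columns in $S$. Any $k$ of them involve at least $k$ such columns. They involve at least $k+2$ columns in all, because they vanish on the two-dimensional space $u_i=\det(r_i,v)$. This proves (T).

Conversely, take the triples in (T). Let $A$ be a generic matrix with columns indexed by $S\cup\partial S$ and with these triples as row supports. By Hall's theorem, the columns in $S$ form an invertible matrix, and $A$ keeps full row rank when any two columns are deleted. So $\ker A$ projects onto every pair of coordinates.

Use two generic vectors of $\ker A$ as the two coordinates of vectors $r_i\in\mathbb R^2$. These vectors are pairwise independent. Each row of $A$ is a linear relation among three of them, so it is a nonzero multiple of (13). The determinant of the chosen equations (13) on the columns in $S$ is thus a nonzero polynomial in $(p,q)$. Multiply these polynomials over all components. For $p$ outside a proper algebraic set, the product is a nonzero polynomial in $q$, and (C2) holds off its zeros. ∎

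Time-invariant laws face an additional obstruction. It resembles the two-root condition for complex Laplacians (Lin et al., 2014).

**Theorem 3.** *Suppose that the members of a nonempty set $W$ of NSAs together watch at most one agent outside $W$. Then no time-invariant heading-only law serves all targets near a regular point.*

*Proof.* By Lemma 1 we may assume (C1). The Jacobian is constant, and its rows in $W$ are supported on at most $|W|+1$ columns. By (4) and regularity, they annihilate a two-dimensional space on those columns. Their rank is at most $|W|-1$. The Jacobian is singular, so exponential stability fails. ∎

## 4. EXAMPLES AND CONCLUSIONS

**A network that needs the clock.** Let
$$N_3=\{1,2,4,5\},\qquad N_4=\{3,5\},\qquad N_5=\{3,4\}.$$
Theorem 3 with $W=\{4,5\}$ excludes time-invariant laws. Theorem 2(a) gives a periodic law for every layout under Assumption 1. Agents 4 and 5 thus find a two-dimensional target through a single angle, which itself converges.

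The mechanism can be seen near consensus in four moves. Agent 3 reads $q$ from the SAs.

1. Agent 3 aims at the point where the heading line of agent 5 crosses the line $p_4q$.
2. Agent 4 aims at the intersection of its neighbours' lines, and so points at $q$.
3. Agent 3 aims at $q$.
4. Agent 5 aims at the intersection of its neighbours' lines, which is now $q$.

At consensus, none of these moves changes a heading.

**Lines that must be excluded.** Consider the chain $1,3,4,\dots,n,2$, in which each NSA watches its two neighbours. Let $a$ and $b$ be consecutive NSAs whose joining line contains no SA. Let $q$ be a point of this line other than an agent position. Choose $v'$ and $v''$ with
$$d\theta_1v'=d\theta_2v''=0,\qquad d\theta_av'=d\theta_av''=1.$$
Since $d\theta_b$ is proportional to $d\theta_a$, we also have $d\theta_bv'=d\theta_bv''$. Taking $v_j=v'$ up to $a$ and $v_j=v''$ from $b$ onwards gives a nonzero hidden error. By Lemma 1, no heading-only law serves all targets near $q$.

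Excluding only the line through the SAs, which is enough for the estimator of Li et al. (2025), is therefore not enough here. For a collinear array all the excluded lines coincide with that one line, which explains why collinear layouts are special.

**Conclusions.** For a known planar layout with a shared clock, and for compact sets of regular targets, (C1) and (C2) decide exactly when watching headings can replace the position estimator. Compared with the two-step strategy, this requires more links and a design that uses the whole layout. The proof gives no bound on the number of terms in (12). Finding short explicit laws, and characterizing almost global consensus under time-invariant laws, remain open.
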